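# On Jacobian Sensing and Vertex Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the guarantee of Choromanski and Sindhwani for recovering a structured Jacobian from noisy blackbox calls. Both structural priors confine the error to a subspace of small dimension, and on that subspace it is enough to count the vertices of one polytope. The proof needs no net, no exponential concentration inequality and no analysis of the coloring routine, and it removes the logarithmic factors from the number of calls required. We also make explicit the conditions that the original statement needs, chiefly on the scale of the perturbations, and show by example that it fails without them.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R^m$ be a blackbox with unknown Jacobian $\mathbf J$ at a given point. A finite difference along a direction $\mathbf d_i$ returns

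$$\mathbf r_i=\mathbf J\mathbf d_i+\boldsymbol\eta_i .$$

The error $\boldsymbol\eta_i$ includes the Taylor remainder, so we let it depend on the directions in an arbitrary way.

Classical methods save calls by coloring the columns of $\mathbf J$ [4, 5]. The `rainbow` algorithm of Choromanski and Sindhwani [3] combines coloring with random directions and a convex prior $\mathcal C\ni\mathbf J$. Their main result, Theorem 3.3 of [3], assumes $|J_{uj}|\le C$ and $\|\boldsymbol\eta_i\|_\infty=o(E(n))$. It states that `rainbow` can reach Frobenius error $E(n)$, with superpolynomially small failure probability, in $O(\min(A,B))$ calls, where

$$A=d_{\rm int}\log^2\frac{C\sqrt{mn}}{E(n)},\qquad B=m\rho\,\log^2\frac{C\sqrt{m\rho}}{E(n)} .$$

The parameters $d_{\rm int}$ and $\rho$ are recalled in §2. As usual, each squared logarithm is read as being at least $1$.

The proof in [3] is in a supplement that we have not seen, and we know of no later proof. The closest later results concern linear families of matrices. Prescribed sparsity patterns [2] and row subspaces [8] have been treated using the rotation invariance of Gaussian directions. General families have been treated by sketching inequalities, coverings and subspace embeddings [1].

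Our key estimate, Lemma 3.2, also follows up to constants from Oliveira's lower-tail theorem for random quadratic forms [9, Theorem 3.1]; see also [11]. Oliveira's proof uses Gaussian smoothing, the variational formula for entropy, truncation and Bennett's inequality. We replace all of these by one union bound over vertices.

This kind of union bound is the sample compression argument of Littlestone and Warmuth (see [7]). In dual form it is the facet count of Dyer, Füredi and McDiarmid [6]. Random polytopes of reconstruction errors are studied in [10], and bilinear measurements of a matrix appear in [1]. Our contribution is to reduce the whole theorem of [3] to such a count.

**Technical Preview, Contributions and Outline**:

- In §2: We show that the error lies in a fixed subspace of dimension $s\le\min(d_{\rm int},m\rho)$. The bounds $A$ and $B$ therefore have a single proof, valid for every proper coloring.
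- In §3: We show that $O(s)$ directions control this subspace. Random signs turn each measurement into a pair of linear inequalities. A vertex of the resulting polytope is determined by at most $s$ measurements, and if it is far from the origin, each other measurement excludes it with constant probability. The proofs are in the Appendix.
- In §4: We examine two points that [3] leaves implicit. For noise bounded only in $l_\infty$, the variance of the directions must grow with $m$, and variance $m$ suffices. When $\min(A,B)=O(\log n)$, the directions may need to be checked before use.

**Notation:** $\mathbf H_u$ is row $u$ of a matrix $\mathbf H$, and $[n]=\{1,\dots,n\}$. Spaces of matrices carry the Frobenius norm.

## 2 The Link between Structural Priors and Linear Dimension

For each output $u$ we are given a set $\Omega_u\subseteq[n]$ that contains every input influencing $u$. It may be all of $[n]$. The *weak intersection graph* $G$ is a graph on $[n]$ in which every $\Omega_u$ is a clique. Let $\mathcal M$ be the space of matrices whose row $u$ is supported in $\Omega_u$ for every $u$, and put

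$$\mathcal F=\mathcal C\cap\mathcal M,\qquad \mathcal V=\operatorname{span}(\mathcal F-\mathcal F),\qquad s=\dim\mathcal V .$$

Thus $\mathbf J\in\mathcal F$, and the error of any estimate in $\mathcal F$ lies in $\mathcal V$.

**The convex prior.** The *intrinsic dimensionality* $d_{\rm int}$ is the least integer $d$ such that the part of $\mathcal C$ inside any ball can be covered by $2^d$ balls of half the radius.

Since $\mathcal F\subseteq\mathcal C$ is convex, it contains an $s$-dimensional ball of its affine hull, of some radius $r>0$. This ball is covered by $2^{d_{\rm int}}$ balls of radius $r/2$, each of which captures at most a fraction $2^{-s}$ of its $s$-dimensional volume. Hence $s\le d_{\rm int}$.

**The sparsity prior.** Write $w(G)=\sum_v 1/(1+\deg v)$. The *chromatic character* is $\rho=\Lambda(G)$, where $\Lambda$ is $0$ on the graph with no vertices and otherwise

$$\Lambda(G)=1+\max_{|S|=\lceil w(G)\rceil}\Lambda(G\setminus S).$$

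(In [3, §3.4.1] the sizes of the deleted and retained sets are interchanged. This is a misprint, since that recursion does not terminate on a single vertex.)

We claim that every nonempty clique $Q$ satisfies $|Q|\le\Lambda(G)$. The vertices of $Q$ together contribute at most $1$ to $w(G)$, and each other vertex contributes at most $1$. So some set $S$ of size $\lceil w(G)\rceil$ contains at most one vertex of $Q$. Induction on the number of vertices gives $\Lambda(G)\ge1+(|Q|-1)$, proving the claim.

It follows that $s\le\dim\mathcal M=\sum_u|\Omega_u|\le m\rho$. We have proved the following.

**Lemma 2.1.** *We have $|\Omega_u|\le\rho$ for every $u$, and $s\le\min(d_{\rm int},m\rho)$.*

## 3 Sensing and Recovery on a Subspace

### 3.1 Colors and Perturbation Directions

The `rainbow` algorithm begins by properly coloring $G$. We fix any such coloring. To form a direction $\mathbf d_i$, the algorithm draws one value per color from a distribution $\phi$ and gives each input the value of its color. All draws are independent. We use only one property of the coloring: *the coordinates of $\mathbf d_i$ within any one $\Omega_u$ are independent*, because their colors differ.

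We assume that $\xi\sim\phi$ has variance $\sigma^2>0$ and satisfies

$$\mathbb E(\xi-\mathbb E\xi)^4\le\kappa\sigma^4$$

for a constant $\kappa\ge1$. The mean is arbitrary. This covers the Gaussian, Poisson and bounded distributions of [3]. Each of these families allows $\sigma^2=m$ with $\kappa$ independent of $m$: rescaling preserves $\kappa$, and for the Poisson law of mean $m$ we can take $\kappa=4$.

### 3.2 Recovery via Convex Feasibility

Given $p\in[1,\infty]$ and a tolerance $\tau$, the algorithm returns any solution of

$$\widehat{\mathbf J}\in\mathcal F,\qquad \|\widehat{\mathbf J}\mathbf d_i-\mathbf r_i\|_p\le\tau\quad(i=1,\dots,k).\tag{1}$$

In [3] this program is written in compressed variables, with $X_{u,\mathrm{color}(j)}=\widehat J_{uj}$. We apply this identification for $j\in\Omega_u$ and set all remaining entries to zero, so it only renames the unknowns. The restriction to $\Omega_u$ is implicit in [3]; without it, a diagonal Jacobian would be returned with constant rows.

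### 3.3 Theoretical Guarantees

First, a single random measurement detects a fixed matrix with constant probability.

**Lemma 3.1.** *Let $\mathbf H\in\mathcal M$ be nonzero, let $\mathbf d$ be a direction as in §3.1, and let $\mathbf z\in\{\pm1\}^m$ be uniform and independent of $\mathbf d$. Then*

$$\mathbb P\left(|\mathbf z^T\mathbf H\mathbf d|>\tfrac\sigma2\|\mathbf H\|_F\right)\ge q:=\frac1{128\kappa}.$$

Counting vertices extends this to all of $\mathcal V$ at once. The signs are used only in the analysis.

**Lemma 3.2.** *There is a constant $c_\kappa\ge512\kappa$, depending only on $\kappa$, such that for $k\ge c_\kappa s$, with probability at least $1-e^{-k/(512\kappa)}$,*

$$\|\mathbf H\|_F\le\frac{32\sqrt\kappa}{\sigma}\max_{i\le k}\|\mathbf H\mathbf d_i\|_2\qquad\text{for all }\mathbf H\in\mathcal V.\tag{2}$$

Condition (2) involves only the directions and the priors. One may therefore redraw the directions until it holds, which costs computation but no blackbox calls. We call this *screening*.

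Part (b) below is the theorem of [3], and part (a) is a sharper, nonasymptotic form of it.

**Theorem 3.3.** *Let $\mathbf J\in\mathcal F$ and let $\phi$ be as in §3.1.*

*(a) Suppose that $\|\boldsymbol\eta_i\|_p\le\tau$ for all $i$ and that $k\ge c_\kappa\min(d_{\rm int},m\rho)$. Then (1) is feasible, and with probability at least $1-e^{-k/(512\kappa)}$ every solution satisfies*

$$\|\widehat{\mathbf J}-\mathbf J\|_F\le64\sqrt\kappa\;m^{\max(0,\,1/2-1/p)}\,\frac\tau\sigma .\tag{3}$$

*(b) Suppose that $\max_i\|\boldsymbol\eta_i\|_\infty=o(E(n))$, and take $\sigma^2\ge m$. For large $n$, `rainbow` with $O(\min(A,B))$ calls achieves $\|\widehat{\mathbf J}-\mathbf J\|_F\le E(n)$ with probability at least $1-e^{-\min(A,B)}$. This is $1-n^{-\omega(1)}$ whenever $\min(A,B)=\omega(\log n)$. With screening, the probability is $1$ for all values of the parameters.*

*The same conclusions hold for every fixed $\phi$ if $\max_i\|\boldsymbol\eta_i\|_2=o(E(n))$.*

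Screening matters only in degenerate cases. For example, suppose that $\mathcal C$ is not a single point, that every input belongs to some $\Omega_u$, and that $E(n)\le n^{0.49}$. Then $A=\Omega(\log^2n)$ and $B\ge m\rho\ge n$, so no screening is needed.

## 4 Examples

These examples explain the form of Theorem 3.3. Its proof does not use them.

**4.1. The Scale of the Directions**: The variance of $\phi$ is not specified in the main text of [3]. For $l_\infty$ noise, the theorem is false if $\phi$ is held fixed as $m$ grows.

Take $m=n$, $\Omega_u=\{u\}$, $G$ edgeless, $\mathcal C=\{t\mathbf I:|t|\le1\}$ and $C=E(n)=1$. Then $d_{\rm int}=1$, so $k=O(\log^2n)$. Greedy coloring uses one color, so $\mathbf d_i=\xi_i\mathbf 1$ with $\xi_i\sim\phi$. By Markov's inequality for $\xi_i^2$, all $|\xi_i|$ are at most $n^{1/8}$ with probability $1-o(1)$.

Let $\mathbf J=\pm n^{-1/4}\mathbf I$. Put $\boldsymbol\eta_i=-\mathbf J\mathbf d_i$ when $|\xi_i|\le n^{1/8}$, and $\boldsymbol\eta_i=0$ otherwise. Then $\|\boldsymbol\eta_i\|_\infty\le n^{-1/8}=o(1)$. With probability $1-o(1)$, both Jacobians produce only zero measurements. They are $2n^{1/4}$ apart, so any decoder fails on one of them with probability at least $1/2-o(1)$.

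If $\phi$ is uniform on $\{\pm\sigma\}$ and $\tau\le\sigma$, the same construction with $\mathbf J=\pm(\tau/\sigma)\mathbf I$ forces an error of $\sqrt m\,\tau/\sigma$. So (3) is sharp for $p=\infty$, up to its constant.

**4.2. Very Few Calls**: Take $m=1$, $\Omega_1=\{1,2\}$, $\mathcal C=\mathbb R^{1\times n}$ and $C=E(n)=1$, and let $G$ have the single edge $\{1,2\}$. Then $\rho=2$ and $k=O(1)$.

If $\phi$ is uniform on $\{\pm1\}$, the first two coordinates agree in every direction with probability $2^{-k}$. The Jacobians $\pm(1,-1,0,\dots,0)$ are then indistinguishable even without noise. So without screening, the failure probability need not tend to zero.

For centered Gaussian $\phi$, a larger variance can replace screening in every instance. Let $s\ge1$ and $k\ge c_\kappa s$. The Gram determinant of the map $\mathbf H\mapsto(\mathbf H\mathbf d_i)_i$ on $\mathcal V$ is a polynomial in the draws. It is not identically zero by Lemma 3.2, so it is almost surely nonzero. Hence the minimum of $\max_i\|\mathbf H\mathbf d_i\|_\infty$ over unit $\mathbf H\in\mathcal V$ is almost surely positive. This minimum scales with $\sigma$, so for large enough $\sigma$ it exceeds $2$ with probability at least $1-e^{-n}$. Every solution of (1) with $p=\infty$ and $\tau=E(n)$ is then within $E(n)$ of $\mathbf J$.

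## Appendix

### A.1 Proof of Lemma 3.1

Write $y_u=(\mathbf H\mathbf d)_u=a_u+W_u$, where $a_u=\mathbb Ey_u$. By §3.1, $W_u$ is a sum of independent centered terms. Hence $\mathbb EW_u^2=\sigma^2\|\mathbf H_u\|_2^2$, and expanding the fourth power gives $\mathbb EW_u^4\le3\kappa(\mathbb EW_u^2)^2$. Therefore

$$\mathbb Ey_u^4\le8\,(a_u^4+\mathbb EW_u^4)\le24\kappa\,(\mathbb Ey_u^2)^2 .$$

Let $Z=(\sum_uz_uy_u)^2$. Averaging over the signs and using Cauchy–Schwarz, we get

$$\mathbb EZ=\sum_u\mathbb Ey_u^2\ge\sigma^2\|\mathbf H\|_F^2,\qquad \mathbb EZ^2\le3\sum_{u,v}\mathbb E\,y_u^2y_v^2\le72\kappa\,(\mathbb EZ)^2 .$$

The Paley–Zygmund inequality, $\mathbb P(Z>\frac14\mathbb EZ)\ge\frac9{16}(\mathbb EZ)^2/\mathbb EZ^2$, now gives the claim. ∎

### A.2 Proof of Lemma 3.2

We may assume $s\ge1$ and, by scaling, $\sigma=1$. Identify $\mathcal V$ with $\mathbb R^s$ through an orthonormal basis. Draw uniform sign vectors $\mathbf z_1,\dots,\mathbf z_k$, independently of each other and of the directions, and consider the polytope

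$$P=\left\{\mathbf H\in[-1,1]^s:\ |\mathbf z_i^T\mathbf H\mathbf d_i|\le\tfrac12\ \text{ for all } i\le k\right\}.$$

Call $P$ *large* if it contains a point of norm at least $1$.

**The polytope is rarely large.** If $P$ is large, then by convexity of the norm it has a vertex of norm at least $1$. Every vertex is the unique solution of some $s$ of the $2k+2s$ defining inequalities, taken as equations.

Fix a choice of $s$ inequalities, and condition on the at most $s$ pairs $(\mathbf z_i,\mathbf d_i)$ that occur in them. Suppose the equations have a unique solution and that it has norm at least $1$. By Lemma 3.1, each remaining pair independently excludes this point from $P$ with probability at least $q$. A union bound, using $k\ge s$ and $q\le\frac12$, gives

$$\mathbb P(P\text{ is large})\le\binom{2k+2s}{s}(1-q)^{k-s}\le\left(\frac{8ek}{s}\right)^s(1-q)^k .\tag{4}$$

**Removing the signs.** Fix directions for which (2) fails. Then some unit $\mathbf H\in\mathcal V$ has $\|\mathbf H\mathbf d_i\|_2^2<1/(1024\kappa)=q/8$ for all $i$.

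Over the signs, $\mathbb E(\mathbf z_i^T\mathbf H\mathbf d_i)^2=\|\mathbf H\mathbf d_i\|_2^2$. By Markov's inequality, the $i$-th pair excludes $\mathbf H$ with probability at most $q/2$. Since $\mathbf H$ lies in the cube, it lies in $P$ with probability at least $(1-q/2)^k$. Averaging over the directions gives

$$\mathbb P(P\text{ is large})\ge(1-q/2)^k\;\mathbb P\big((2)\text{ fails}\big).\tag{5}$$

Since $1-q\le(1-q/2)^2$, inequalities (4) and (5) yield

$$\mathbb P\big((2)\text{ fails}\big)\le(8ek/s)^s\,e^{-qk/2}.$$

Choose $c_\kappa\ge512\kappa$ such that $\ln(8ex)\le qx/4$ for all $x\ge c_\kappa$. For $k\ge c_\kappa s$, the right side is at most $e^{-qk/4}=e^{-k/(512\kappa)}$. ∎

### A.3 Proof of Theorem 3.3

(a) The matrix $\mathbf J$ satisfies (1). For any solution $\widehat{\mathbf J}$, the error $\mathbf H=\widehat{\mathbf J}-\mathbf J$ lies in $\mathcal V$, and the triangle inequality gives $\|\mathbf H\mathbf d_i\|_p\le2\tau$. Thus

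$$\|\mathbf H\mathbf d_i\|_2\le2\tau\,m^{\max(0,\,1/2-1/p)}\qquad\text{for all } i.$$

By Lemmas 2.1 and 3.2, condition (2) holds with the stated probability, and it implies (3).

(b) Take $k=\lceil c_\kappa\min(A,B)\rceil$, $p=\infty$ and $\tau=E(n)/(64\sqrt\kappa)$. Then $k\ge c_\kappa\min(d_{\rm int},m\rho)$, and for large $n$ the noise is at most $\tau$. Since $\sigma\ge\sqrt m$, part (a) gives error at most $E(n)$, except with probability $e^{-k/(512\kappa)}\le e^{-\min(A,B)}$. Under screening, (2) always holds, and so does the error bound.

For a fixed $\phi$ and $l_2$ noise, take $p=2$ and $\tau=\sigma E(n)/(64\sqrt\kappa)$ instead. ∎
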